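\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BF}{\mathrm{BF}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\qed}{\hfill$\square$\medskip}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\head}[1]{\bigskip\noindent{\bf #1}\par\smallskip}

\begin{document}
\title{\bf When is a Bayes factor based on Kendall's statistic exact?\\ A local limit theorem for $U$-statistics of degree two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayes factors for Kendall's $\tau$ are usually computed by treating the limiting normal density of the test statistic as its likelihood. We determine when this gives the right answer. We prove a local limit theorem for $U$-statistics of degree two with bounded integer-valued kernels. It covers Kendall's statistic under every copula with an absolutely continuous component. Leaving aside functions of a single sum, we then show that the normal likelihood ratio is asymptotically exact if and only if the H\'ajek projection is nonlattice and the statistic has dimension at least four. For ordinal data the condition can fail: it fails under independence for every $2\times2$ table and for every table with rational margins. For continuous data we obtain a simple Bayes factor for independence that involves no copula, yet is asymptotically equivalent to the exact one in every regular copula family, whichever hypothesis is true. Statistics with $\chi^2$-type limits are also treated.
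\end{abstract}

\section{Introduction}

Kendall's coefficient (Kendall 1938) measures monotone association by comparing the numbers of concordant and discordant pairs in a sample. It uses only the ordering of each scale, and it comes with no likelihood.

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed, and put
\begin{equation}\label{kendall}
S_n=\sum_{i<j}\sgn(X_i-X_j)\sgn(Y_i-Y_j),\qquad \hat\tau=S_n\Big/\binom n2,\qquad \tau=\E\hat\tau .
\end{equation}
The problem is to compare $H_0:\tau=\tau_0$ with $H_1:\tau\ne\tau_0$. For independent continuous variables, $T^*=S_n/\sqrt{n(n-1)(2n+5)/18}$ is asymptotically standard normal.

A Bayesian who has a family $(P_\tau)$ and a prior density $\pi$, and who is told only that $S_n=k$, should report
\begin{equation}\label{exact}
\BF_{01}^{\rm exact}=\frac{P_{\tau_0}(S_n=k)}{\int P_\tau(S_n=k)\pi(\tau)\,d\tau}.
\end{equation}
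The probabilities in the denominator are intractable. Following Johnson (2005), Yuan and Johnson (2008) replaced the law of the statistic by its normal limit. For $\tau_0=0$, with $\phi$ the standard normal density, this leads to
\begin{equation}\label{work}
\BF_{01}^{\rm work}=\frac{\phi(T^*)}{\int\phi(T^*-3\sqrt n\,\tau/2)\pi(\tau)\,d\tau}.
\end{equation}
Van Doorn et al.\ (2018) supplied a default prior. Zhang, Ye and Wang (2021) evaluated (\ref{work}) under a truncated normal prior and studied its consistency.\footnote{The ratio of truncation probabilities in their displayed closed form is inverted. We use the defining expression (\ref{work}).} They also asked about other statistics with normal or $\chi^2$ limits.

Reading (\ref{work}) as a Bayes factor presumes that it is close to (\ref{exact}). The central limit theorem does not show this. It concerns intervals containing about $n^{3/2}$ values of $S_n$, while (\ref{exact}) concerns a single value.

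For sums of independent variables, local and conditional limit theorems close the gap (Holst 1981; Clarke and Ghosh 1995). Kendall's statistic has the law of such a sum for independent continuous variables, and its local behavior in that case is well understood (Louchard and Prodinger 2003). The representation is lost under dependence, and the closest results we know give only orders of magnitude. Schein (2026) bounds small-ball probabilities of general $U$-statistics up to constant factors. In degree two his windows contain order $n$ values. Kwan, Sah, Sauermann and Sawhney (2023) bound point probabilities up to constant factors for edge counts of random vertex subsets of Ramsey graphs. They also show that additive structure in the degrees can destroy a local limit theorem. Our lattice obstruction is the counterpart of that phenomenon.

In this paper we find the asymptotic probability of a single value and use it to settle when the replacement is valid. The contributions are as follows.
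\begin{itemize}
\item We prove a local limit theorem for $U$-statistics of degree two with bounded integer-valued kernels, on an arbitrary sample space (Theorem \ref{t1}).
\item We give a necessary and sufficient condition for the normal working likelihood ratio to be asymptotically exact (Theorem \ref{t2}), and a sufficient condition in the $\chi^2$ case (Theorem \ref{t3}).
\item We list all independent pairs of ordinal variables for which the method fails (Corollary \ref{c1}).
\item We give a copula-free formula for (\ref{exact}) whose relative error vanishes under both hypotheses. The factor (\ref{work}) has this property under independence, but is wrong by an exponential factor under fixed alternatives (Theorem \ref{t4}).
\end{itemize}

Section 2 states the general results and Section 3 applies them to Kendall's coefficient. Section 4 contains concluding remarks. The proofs are in the Appendix.

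\section{Bayesian inference}

Section 2.1 formulates the question for a general statistic of degree two. Section 2.2 describes its true likelihood, and Section 2.3 compares true and working likelihood ratios.

\subsection{Bayesian modeling of $U$-statistics}

Let $Z,Z_1,Z_2,\dots$ be independent with law $P$. Throughout, $h$ is a symmetric, measurable, bounded, integer-valued kernel, and $S_n=\sum_{i<j}h(Z_i,Z_j)$. The decomposition of Hoeffding (1948) is
\[
h(z,z')=\theta+g(z)+g(z')+h_2(z,z'),\qquad \theta=\E h(Z_1,Z_2),\quad g(z)=\E h(z,Z)-\theta .
\]
Let $\sigma^2=\E g(Z)^2$. When $\sigma>0$, put
\[
T_n=\frac{S_n-\E S_n}{\sigma n^{3/2}},\qquad x_k=\frac{k-\E S_n}{\sigma n^{3/2}}.
\]
We call $g$ \emph{nonlattice} if the law of $g(Z)$ is not carried by any set $g_0+\delta\Z$. This implies $\sigma>0$.

Let $\mathcal H$ be the integral operator on $L^2(P)$ with kernel $h_2$. Denote its rank by $r\le\infty$, its nonzero eigenvalues by $\lambda_j$, and the corresponding orthonormal eigenfunctions by $\chi_j$.

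If $r<\infty$, almost all rows $h(z,\cdot)$ lie in the span of finitely many rows, each of which takes finitely many values. By symmetry, the sample space then splits into types $1,\dots,m$ of positive probability such that $h$ is almost everywhere a constant $H_{ab}$ on each pair of types $(a,b)$. We define the \emph{dimension} $d$ of the statistic as the dimension of the affine span of the vectors
\[
(H_{a1},\dots,H_{am},H_{aa}),\qquad a=1,\dots,m.
\]
The Appendix shows that $r\le d\le r+2$ and that $S_n$ is a function of $d$ sums. If $r=\infty$ we set $d=\infty$. Since $g$ is bounded, there is a simple sufficient condition:
\begin{equation}\label{infinite}
\text{if $g(Z)$ has infinite support, then $g$ is nonlattice and $r=d=\infty$.}
\end{equation}

A \emph{local alternative with score $s$} is a sequence of laws $P_n$ such that
\[
\int\Bigl\{\sqrt n\bigl(\sqrt{dP_n}-\sqrt{dP}\bigr)-\tfrac12s\sqrt{dP}\Bigr\}^2\to0 .
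\]
Every centered $s\in L^2(P)$ is such a score. Under $P_n$, the statistic $T_n$ is asymptotically $N(\mu,1)$ with $\mu=\langle s,g\rangle/\sigma$. The true and working likelihood ratios are
\[
\ell_n=\frac{P_n(S_n=k)}{P(S_n=k)}\bigg|_{k=S_n},\qquad w(T_n)=\frac{\phi(T_n-\mu)}{\phi(T_n)} .
\]
We call the working ratio \emph{exact} for this alternative if $\ell_n-w(T_n)\to0$ in $P$-probability.

\subsection{The true likelihood of the statistic}

\begin{theorem}\label{t1}
Suppose that $g$ is nonlattice and $d\ge4$. For a positive integer $R$ let $M=R!$, and put
\[
\rho_{n,R}(k)=M\,P(S_n\equiv k\bmod M),\qquad
\varepsilon_{n,R}(k)=P(S_n=k)-\rho_{n,R}(k)\frac{\phi(x_k)}{\sigma n^{3/2}} .
\]
\begin{enumerate}
\item[(i)] We have $\lim_{R\to\infty}\limsup_{n\to\infty}\sum_{k\in\Z}|\varepsilon_{n,R}(k)|=0$.
\item[(ii)] If $r\ge7$, then also $\lim_{R\to\infty}\limsup_{n\to\infty}\sup_kn^{3/2}|\varepsilon_{n,R}(k)|=0$.
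\item[(iii)] If $h$ takes values in $\{0,1\}$ and $r=\infty$, then
\begin{equation}\label{llt}
\sup_{k\in\Z}\bigl|\sigma n^{3/2}P(S_n=k)-\phi(x_k)\bigr|\to0 .
\end{equation}
\end{enumerate}
\end{theorem}

The factor $\rho_{n,R}$ records congruence biases, as the singular series does in the circle method. Under the hypotheses of the theorem, the normal approximation therefore holds in total variation exactly when $S_n$ is asymptotically uniform modulo every integer. That condition is familiar for sums (Rozanov 1957).

\subsection{Exactness of the working likelihood ratio}

When $d=1$, the statistic is a function of one lattice sum and the question belongs to the classical theory cited above. The next theorem covers all other nondegenerate cases.

\begin{theorem}\label{t2}
Suppose that $\sigma>0$ and $d\ge2$. The working likelihood ratio is exact for every local alternative if and only if $g$ is nonlattice and $d\ge4$.

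If $g$ is lattice, exactness fails for every score $s$ with $\mathcal Hs^\perp\ne0$, where $s^\perp$ is the component of $s$ orthogonal to $g$.
\end{theorem}

No congruence condition appears. The normal density may be a poor approximation to the likelihood, but the arithmetic factor cancels from the ratio.

Both obstructions arise because the exact value of $S_n$ says more than its normal limit does. If $g$ has span $\delta$, then $S_n$ reveals its own normalized second-order term modulo $\delta$. If $d$ is $2$ or $3$, too few configurations share a value of $S_n$ for the other directions to average out.

For degenerate statistics no lattice condition is needed. Let $\xi_j$ be independent standard normal variables, and let $p_s$ be the density of $\frac12\sum_j\lambda_j\{(\xi_j+\langle s,\chi_j\rangle)^2-1\}$. It has a continuous version when $r\ge3$.

\begin{theorem}\label{t3}
Suppose that $\sigma=0$ and $r\ge3$, and put $W_n=(S_n-\E S_n)/(n-1)$. For every local alternative with score $s$, we have $\ell_n-p_s(W_n)/p_0(W_n)\to0$ in $P$-probability.
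\end{theorem}

Taking $h(z,z')=1\{z=z'\}$ justifies the noncentral $\chi^2$ working likelihood of Johnson (2005) for Pearson's statistic with four or more equiprobable cells.

\section{Application to Kendall's coefficient}

We return to the statistic (\ref{kendall}). With continuous margins, $S_n=2K_n-\binom n2$, where the number $K_n$ of concordant pairs has a $\{0,1\}$-valued kernel. In general, put $g_X(x)=P(X<x)-P(X>x)$ and define $g_Y$ likewise.

\begin{corollary}\label{c1}
(i) Suppose that the margins are continuous and the copula has a nonzero absolutely continuous component. Then $K_n$ satisfies (\ref{llt}), and the working likelihood ratio is exact for every local alternative.

(ii) Suppose that $X$ and $Y$ are independent and nonconstant, with ties allowed. Exactness fails for some local alternative if and only if either both variables are binary, or each of $g_X(X)$ and $g_Y(Y)$ is carried by a discrete subgroup of $\R$.
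\end{corollary}

For example, two independent five-point scales with equally likely categories give a failure. It persists as $n\to\infty$ even though $T_n$ is standardized with the correct variance for tied data.

For continuous data we can evaluate (\ref{exact}) itself. Let $I_n(k)$ be the number of permutations of $n$ objects with $k$ inversions. It is the coefficient of $z^k$ in $\prod_{j\le n}(1+z+\dots+z^{j-1})$.

\begin{theorem}\label{t4}
Let $(P_\tau)_{|\tau|<1}$ be a measurable family with continuous margins, in which $P_\tau$ has Kendall coefficient $\tau$. Let the data come from $P_{\tau_*}$. Assume that the family is differentiable in quadratic mean at $\tau_*$, that the copula of $P_{\tau_*}$ has a nonzero absolutely continuous component, and that $\pi$ is a bounded density, continuous and positive at $\tau_*$. Then, in probability,
\begin{equation}\label{marg}
\frac{n(n-1)}4\int P_\tau(K_n=k)\pi(\tau)\,d\tau\,\bigg|_{k=K_n}\to\pi(\tau_*).
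\end{equation}
Suppose further that $\tau_0=0$ and that $X,Y$ are independent under $P_0$. Put
\begin{equation}\label{star}
\BF_{01}^*=\frac{n(n-1)\,I_n(K_n)}{4\,n!\,\pi(\hat\tau)} .
\end{equation}
\begin{enumerate}
\item[(i)] $\BF^*_{01}/\BF_{01}^{\rm exact}\to1$ in probability, whether or not $\tau_*=0$.
\item[(ii)] If $\tau_*=0$, then $\BF^{\rm work}_{01}/\BF_{01}^{\rm exact}\to1$ in probability.
\item[(iii)] If $\tau_*\ne0$, then for some $c>0$ the ratio $\BF^{\rm work}_{01}/\BF_{01}^{\rm exact}$ exceeds $e^{cn}$ with probability tending to one.
\end{enumerate}
\end{theorem}

Formula (\ref{star}) requires only the prior and the table already used for Kendall's exact test. Analysts who agree on the prior for $\tau$ thus agree asymptotically on the evidence in $K_n$, whatever regular copula families they have in mind.

\section{Concluding remarks}

We have characterized when the normal limit of a nondegenerate $U$-statistic of degree two, with a bounded integer-valued kernel, can serve as its likelihood in a Bayes factor. The answer is favorable for continuous data with a density. For ordinal data it depends on the size of the table and on the arithmetic of the margins.

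The results concern the information in the statistic, which may be less than that in the full sample. They are asymptotic for a fixed $P$ and give no rates. Kernels of higher degree remain open, since the identity in Lemma \ref{l1} below is special to degree two.

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt
Clarke, B. and Ghosh, J. K. (1995). Posterior convergence given the mean. \emph{Ann. Statist.} 23, 2116--2144.

G\"otze, F. (1979). Asymptotic expansions for bivariate von Mises functionals. \emph{Z. Wahrsch. Verw. Gebiete} 50, 333--355.

Hardy, G. H. (1933). A theorem concerning Fourier transforms. \emph{J. London Math. Soc.} 8, 227--231.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.

Holst, L. (1981). Some conditional limit theorems in exponential families. \emph{Ann. Probab.} 9, 818--830.

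Johnson, V. E. (2005). Bayes factors based on test statistics. \emph{J. R. Stat. Soc. B} 67, 689--701.

Kendall, M. G. (1938). A new measure of rank correlation. \emph{Biometrika} 30, 81--93.

Kwan, M., Sah, A., Sauermann, L. and Sawhney, M. (2023). Anticoncentration in Ramsey graphs and a proof of the Erd\H{o}s--McKay conjecture. \emph{Forum Math. Pi} 11, e21.

Louchard, G. and Prodinger, H. (2003). The number of inversions in permutations: a saddle point approach. \emph{J. Integer Seq.} 6, 03.2.8.

Rozanov, Yu. A. (1957). On a local limit theorem for lattice distributions. \emph{Theory Probab. Appl.} 2, 260--265.

Schein, H. (2026). Microscopic probabilities for U-statistics and almost-balanced permutations. arXiv:2611.25820.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

van Doorn, J., Ly, A., Marsman, M. and Wagenmakers, E.-J. (2018). Bayesian inference for Kendall's rank correlation coefficient. \emph{Amer. Statist.} 72, 303--308.

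Vaughan, R. C. (1997). \emph{The Hardy--Littlewood Method}, 2nd ed. Cambridge University Press.

Yuan, Y. and Johnson, V. E. (2008). Bayesian hypothesis tests using nonparametric statistics. \emph{Statist. Sinica} 18, 1185--1200.

Zhang, S., Ye, K. and Wang, M. (2021). A simple consistent Bayes factor for testing the Kendall rank correlation coefficient. arXiv:2105.00364.
\par\endgroup

\section*{Appendix}

\head{Notation and standard facts}

Write $e(x)=e^{2\pi ix}$, and let $\|x\|$ be the distance from $x$ to $\Z$. The positive constants $c,C$, and those implicit in $\lesssim$, may depend on $h$, $P$ and other fixed data. They do not depend on $n$, $t$, $Q$ or $R$. We take $n$ large. Primes refer to an independent copy of the sample.

For centered $f\in L^2(P)$ let $G_n(f)=n^{-1/2}\sum_if(Z_i)$, and let $G$ be the limiting Gaussian process. We use the following facts (van der Vaart 1998, Chapters 6, 7 and 12).

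The full-sample likelihood ratio $L_n$ of a local alternative is uniformly integrable, and
\[
\E L_n\to1,\qquad \log L_n=G_n(s)-\|s\|_2^2/2+o_P(1).
\]
In particular $\ell_n-\E(L_n\mid S_n)\to0$ in $L^1$. If $\sigma>0$, then $T_n=G_n(g/\sigma)+o_P(1)$.

The variable $W_n=(n-1)^{-1}\sum_{i<j}h_2(Z_i,Z_j)$ is approximated in probability by $\frac12\sum_{j\le J}\lambda_j\{G_n(\chi_j)^2-1\}$ as $n\to\infty$ and then $J\to\infty$. Hence it converges jointly with $G_n$ to $W=\frac12\sum_j\lambda_j\{G(\chi_j)^2-1\}$. Gaussian integration in each coordinate gives, for real $u$ and centered complex $f$,
\begin{equation}\label{gauss}
\E e^{iuW+G(f)}=\E e^{iuW}\exp\bigl\{\tfrac12\langle f,(I-iu\mathcal H)^{-1}f\rangle\bigr\},\qquad
|\E e^{iuW}|=\prod_j(1+u^2\lambda_j^2)^{-1/4}>0 ,
\end{equation}
where the pairing is bilinear.

\head{Estimates for the characteristic function}

For a fixed bounded centered real $f$, put
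\[
\psi(t;f)=\E\bigl[e(tS_n)e^{iG_n(f)}\bigr].
\]
We follow the plan of the circle method (Vaughan 1997). The first step is a form of Weyl differencing, related to the symmetrization of G\"otze (1979). Its advantage here is that it retains the linear part of $S_n$. Define
\[
D_j=\sum_{i\ne j}\bigl\{h(Z_j,Z_i)+h(Z_j,Z_i')-h(Z_j',Z_i)-h(Z_j',Z_i')\bigr\},\qquad
\Psi(t)=\E\exp\Bigl(-\sum_j\|tD_j\|^2\Bigr).
\]

\begin{lemma}\label{l1}
$\displaystyle|\psi(t;f)|^2=\E\prod_{j=1}^n\cos\Bigl(\pi tD_j+\frac{f(Z_j)-f(Z_j')}{\sqrt n}\Bigr)\lesssim\Psi(t).$
\end{lemma}

\pf By symmetry of $h$, we have $\sum_jD_j=2(S_n-S_n')$. Exchanging $Z_j$ and $Z_j'$ preserves the joint law, changes the sign of $D_j$, and leaves every other $D_i$ unchanged. Write $|\psi|^2$ as an expectation over both samples and average over the $2^n$ exchanges. This gives the identity. The bound follows from
\[
|\cos\pi(x+\eta)|\le e^{-2\|x+\eta\|^2}\le e^{-\|x\|^2+2\eta^2}
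\]
with $\eta=O(n^{-1/2})$. \qed

Let $Q(t)=\min_{q\ge1}(q+n\|qt\|)$, the minimum being over integers. Dirichlet's approximation theorem gives $Q(t)\le2\sqrt n$.

\begin{lemma}\label{l2}
For each fixed finite $k$ with $1\le k\le r$, we have $\Psi(t)\lesssim Q(t)^{-k}$.
\end{lemma}

\pf \emph{Step 1: one binomial variable.} Let $B$ be binomial with success probability $1/2$ and between $cn$ and $n$ trials. We claim that, uniformly in real $\alpha$,
\begin{equation}\label{bin}
\sup_y\E\exp(-cn\|\alpha B+y\|^2)\lesssim1/Q(\alpha).
\end{equation}
Let $J$ consist of $\lfloor\sqrt n/2\rfloor$ consecutive integers. Suppose that $\alpha b$ falls in a given arc of $\R/\Z$ of length $n^{-1/2}$ for $\nu\ge2$ values $b\in J$. These values give $\nu$ points of the unimodular lattice $\{(b,\alpha b-a):a,b\in\Z\}$ in a rectangle of area less than $1/2$. A nondegenerate lattice triangle has area at least $1/2$, so the points are collinear.

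Two consecutive points therefore differ by $(q,\eta)$ with $1\le q\le\sqrt n/(\nu-1)$ and $|\eta|\le n^{-1/2}/(\nu-1)$. Thus $Q(\alpha)\le2\sqrt n/(\nu-1)$. It follows that $\nu\lesssim\sqrt n/Q(\alpha)$, and this also holds when $\nu\le1$.

Partition $\Z$ into such sets $J$. By unimodality, $\sum_J\max_{b\in J}P(B=b)\lesssim n^{-1/2}$. Hence $\alpha B+y$ falls in any arc of length $n^{-1/2}$ with probability $\lesssim1/Q(\alpha)$. Summing over arcs proves (\ref{bin}).

\emph{Step 2: good blocks.} For a block of $k$ pairs $(z_l,z_l')$, put
\[
A(z)=\bigl(h(z_l,z)-h(z_l',z)\bigr)_{l\le k}.
\]
Modulo constants, $h(Z,\cdot)-h(Z',\cdot)$ equals $h_2(Z,\cdot)-h_2(Z',\cdot)$. The latter cannot lie almost surely in a subspace of dimension less than $r$, because its conditional mean given $Z$ is $h_2(Z,\cdot)$. Drawing the pairs one at a time, we see that with positive probability the coordinates of $A$ are linearly independent modulo constants. The law of $A(Z)$ then lies in no affine hyperplane.

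The values of $A$ belong to a fixed finite set. So there are $\eta>0$ and fixed affinely independent $a_0,\dots,a_k\in\Z^k$ such that a random block is \emph{good} with positive probability, where good means that $P(A(Z)=a_l)\ge\eta$ for all $l$. Let $\Xi$ be the matrix with columns $a_l-a_0$, $1\le l\le k$.

\emph{Step 3: reduction to binomials.} Form disjoint blocks from the pairs $(Z_j,Z_j')$ with $j\le n/2$. Except with probability $e^{-cn}$, at least $cn$ blocks are good. Condition on these pairs and on all the $Z_i'$. By Jensen's inequality over the good blocks, it suffices to bound the conditional expectation of $\exp(-cn\sum_{j\in b}\|tD_j\|^2)$ uniformly over good blocks $b$.

The vector $(D_j)_{j\in b}$ is a constant plus $\sum_{i>n/2}A(Z_i)$. The law of $A(Z)$ is a mixture that gives weight $2\eta/k$ to the uniform law on $\{a_0,a_l\}$ for each $l\ge1$, and the remaining weight to some other law. Condition on the mixture labels and on the draws from that other law. Except with probability $e^{-cn}$, our vector is then a constant plus $\Xi(B_1,\dots,B_k)^\top$, with independent binomials as in Step 1.

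Multiplying by the integer matrix $\operatorname{adj}\Xi$ shows that
\[
\sum_{j\in b}\|tD_j\|^2\ge c\sum_{l\le k}\|t(\det\Xi)B_l+y_l\|^2
\]
for some constants $y_l$. Consequently
\begin{equation}\label{prod}
\Psi(t)\le\Bigl\{\sup_{B,y}\E\exp\bigl(-cn\|t(\det\Xi)B+y\|^2\bigr)\Bigr\}^k+Ce^{-cn}.
\end{equation}
Now use (\ref{bin}) and $Q(t)\le|\det\Xi|\,Q(t\det\Xi)$. \qed

\begin{lemma}\label{l3}
Let $\Gamma(x)=\E\|2x\{g(Z)-g(Z')\}\|^2$. If $t=a/q+x/(qn)$ with integers $a,q$, where $1\le q\le Q$ and $|x|\le Q$, then
\[
\Psi(t)\lesssim\exp\{-cn\Gamma(x)/Q^2\}.
\]
\end{lemma}

\pf Write $D_j/n=2\delta_j+\eta_j$, where $\delta_j=g(Z_j)-g(Z_j')$. Given $(Z_j,Z_j')$, the variable $D_j$ is a sum of $n-1$ independent bounded terms of mean $2\delta_j$. Hoeffding's inequality gives $\E e^{c_0n\eta_j^2}\le C$ for some $c_0\in(0,1)$. By Jensen's inequality, $\E\exp(c_0\sum_j\eta_j^2)\le C$.

Since $q\|tD_j\|\ge\|xD_j/n\|$, we have
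\[
\|tD_j\|^2\ge\|2x\delta_j\|^2/(2Q^2)-\eta_j^2 .
\]
Insert this in $\Psi(t)\le\E\exp(-\frac{c_0}2\sum_j\|tD_j\|^2)$ and apply the Cauchy--Schwarz inequality. The result follows from the independence of the $\delta_j$ and the bound $e^{-y}\le1-y/2$ on $[0,1]$. \qed

When $r<\infty$, two further bounds may be available. Let $N\in\Z^m$ be the vector of type counts, and let $H_\circ=(H_{aa})_{a\le m}$. Then
\begin{equation}\label{quad}
2S_n=N^\top HN-H_\circ\cdot N .
\end{equation}
Inside $\mathcal V=\{v\in\R^m:\sum_av_a=0\}$ consider the rational subspaces
\[
\mathcal V_1=\{Hv\in\R\mathbf 1\}\ \supseteq\ \mathcal V_2=\{Hv=0\}\ \supseteq\ \mathcal V_3=\{Hv=0,\ H_\circ\cdot v=0\}.
\]
The first is the radical of the form $H$ on $\mathcal V$, so it has codimension $r$. The third has codimension $d$. Let $d_0$ be the codimension of the second. Both $d_0-r$ and $d-d_0$ belong to $\{0,1\}$.

For $v\in\mathcal V\cap\Z^m$ put
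\[
y(v)=v\cdot\{H(N+N')-H_\circ\}.
\]
If $(Z_j,Z_j')$ has types $(a,b)$, then $D_j=y(\mathbf e_a-\mathbf e_b)$, where the $\mathbf e_a$ are the unit vectors. Except with probability $e^{-cn}$, every pair of types occurs at least $cn$ times. In that case $\sum_j\|tD_j\|^2\ge cn\|ty(v)\|^2$ for each fixed $v$. For $v\in\mathcal V_1$ the integer $y(v)$ is nonrandom. Choosing $v\in\mathcal V_1\setminus\mathcal V_2$ or $v\in\mathcal V_2\setminus\mathcal V_3$ gives, respectively,
\begin{align}
\Psi(t)&\lesssim\exp(-cn\|ty_n\|^2),&&\text{with $y_n\in\Z$ and $|y_n|\ge cn$,}&&\text{if }d_0=r+1,\label{extra1}\\
\Psi(t)&\lesssim\exp(-cn\|t\kappa\|^2),&&\text{with a fixed integer $\kappa\ne0$,}&&\text{if }d=d_0+1.\label{extra2}
\end{align}

\begin{lemma}\label{l4}
Let $g$ be nonlattice. Suppose that $\nu=2$ and $d\ge4$, or that $\nu=1$ and $r\ge7$. Let $\mathfrak M$ be the set of $t\in\R/\Z$ within $An^{-3/2}$ of a multiple of $1/R!$. Then
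\[
\limsup_{A\to\infty}\limsup_{n\to\infty}\ n^{3/2}\int_{t\notin\mathfrak M}\Psi(t)^{\nu/2}\,dt\lesssim R^{-1/4}.
\]
\end{lemma}

\pf The function $\sqrt\Gamma$ is continuous, even and subadditive. Since $g$ is bounded, $\Gamma(x)=8\sigma^2x^2$ on some interval $[-x_0,x_0]$. If $x^*$ minimizes $\Gamma$ on any interval of length $x_0$, then on that interval
\[
4\Gamma(x)\ge\Gamma(x-x^*)=8\sigma^2(x-x^*)^2 .
\]
Hence $\exp\{-cn\Gamma(x)/Q^2\}$ has integral $\lesssim Q/\sqrt n$ over the interval.

Fix $1\le Q\le4\sqrt n$. The set $\{Q(t)\le Q\}$ is covered by the arcs $t=a/q+x/(qn)$, $|x|\le Q$, where $a/q$ runs over the reduced fractions modulo one with $q\le Q$. The bound of Lemma \ref{l3} has integral $\lesssim Q^2q^{-1}n^{-3/2}$ over such an arc. The sum of $1/q$ over the arcs is at most $Q$. The total is therefore $\lesssim Q^3n^{-3/2}$.

Each of (\ref{extra1}) and (\ref{extra2}) saves a factor $Q$, as follows.
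\begin{itemize}
\item The bound (\ref{extra1}) has period $O(1/n)$ and mean $O(n^{-1/2})$. Each arc has length $2Q/(qn)\ge2/n$. Used in place of Lemma \ref{l3}, this bound has integral $\lesssim Qq^{-1}n^{-3/2}$ over the arc.
\item On an arc we have $|t-a/q|\le4n^{-1/2}$, so the bound (\ref{extra2}) is $\lesssim\exp(-cn\|\kappa a/q\|^2)$. With this weight, the sum of $1/q$ over the arcs is $O(1)$. Indeed, there are $O(1)$ arcs with $q\mid\kappa$, and the others contribute
\[
\lesssim\sum_{q\le Q}q^{-1}\sum_{j\ge1}e^{-cnj^2/q^2}\lesssim Q/\sqrt n .
\]
\end{itemize}
The two savings can be combined. All these estimates remain valid when the bounds are raised to a fixed positive power, since only $c$ changes.

On $\{Q/2<Q(t)\le Q\}$, bound $\Psi$ by a geometric mean that gives weight $15/16$ to Lemma \ref{l2} and the remaining weight to the exponential bounds just used. For $\nu=2$ take $k=\min(r,4)$. At least $4-k$ savings are available, because $d\ge4$. The integral is then
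\[
\lesssim Q^{-15k/16}\,Q^{3-(4-k)}\,n^{-3/2}\le Q^{-3/4}n^{-3/2}.
\]
For $\nu=1$ take $k=7$, which gives $Q^{3-105/32}n^{-3/2}\le Q^{-1/4}n^{-3/2}$. Summing over $Q=2R,4R,\dots$ deals with the set $\{Q(t)>R\}$.

Finally, $\Gamma(x)>0$ for $x\ne0$, since $g$ is nonlattice. Thus $\Gamma(x)\ge c_Rx^2$ for $|x|\le R$, with $c_R>0$. On the finitely many arcs covering $\{Q(t)\le R\}$, the condition $t\notin\mathfrak M$ forces $|x|>A/\sqrt n$. By Lemma \ref{l3}, their normalized contribution tends to zero as $A\to\infty$. \qed

The last lemma says that residues of $S_n$ are asymptotically independent of all linear statistics. This is the reason the arithmetic factor cancels from likelihood ratios.

\begin{lemma}\label{l5}
For every fixed rational $\alpha$, we have $\psi(\alpha;f)-\psi(\alpha;0)e^{-\|f\|_2^2/2}\to0$.
\end{lemma}

\pf Normalize $\|f\|_2=1$ and consider all real multiples $uf$. Let $\alpha=a/q$. If $\beta\in(\pi/q)\Z$ and $|\eta|\le\pi/(2q)$, then $|\cos(\beta+\eta)|\le\cos\eta$. For fixed $u$ and large $n$, Lemma \ref{l1} therefore gives
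\[
|\psi(\alpha;uf)|^2\le\Bigl\{\E\cos\frac{u(f(Z)-f(Z'))}{\sqrt n}\Bigr\}^n\to e^{-u^2}.
\]
The complex measure $\E[e(\alpha S_n);G_n(f)\in dx]$ is dominated in modulus by the law of $G_n(f)$. So every subsequence has a further subsequence that converges weakly to a measure with a density $F$ satisfying $|F|\le\phi$. By the last display, $|\int e^{iux}F(x)\,dx|\le e^{-u^2/2}$.

Hardy's (1933) theorem states that if a function is $O(e^{-x^2/2})$ and its Fourier transform is $O(e^{-u^2/2})$, then it is a constant multiple of $\phi$. Taking $u=0$ identifies the constant as the limit of $\psi(\alpha;0)$ along the subsequence. \qed

\head{Proof of Theorem \ref{t1}}

We prove a version that includes the factor $e^{iG_n(f)}$. Put $b_n=\sigma n^{3/2}$ and $T=G(g/\sigma)$, and let
\[
\Lambda_f(x)=\E(e^{iG(f)}\mid T=x),\qquad F_f(u)=\E e^{iuT+iG(f)}.
\]
Thus $|\Lambda_f|\le1$, and $F_f$ is the Fourier transform of $\phi\Lambda_f$. Define the periodic function
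\[
\tilde\psi(t)=\sum_{a\in\Z}\psi(a/M;0)\,e\bigl((t-a/M)\E S_n\bigr)\,F_f\bigl(2\pi b_n(t-a/M)\bigr).
\]
Since $\rho_{n,R}(k)=\sum_{a\bmod M}\psi(a/M;0)e(-ak/M)$, Fourier inversion gives
\[
\int_0^1\tilde\psi(t)e(-tk)\,dt=\rho_{n,R}(k)\phi(x_k)\Lambda_f(x_k)/b_n .
\]
The corresponding coefficient of $\psi(\cdot;f)$ is $\E[e^{iG_n(f)};S_n=k]$.

Let $t=a/M+u/(2\pi b_n)$ with $a$ and $u$ fixed. Since $T_n=G_n(g/\sigma)+o_P(1)$, Lemma \ref{l5} applied to $f+ug/\sigma$ shows that $\psi(t;f)-\tilde\psi(t)\to0$. By bounded convergence, $b_n\int_{\mathfrak M}|\psi-\tilde\psi|^\nu\to0$ for fixed $A$ and $R$.

Outside $\mathfrak M$, use Lemmas \ref{l1} and \ref{l4} for $\psi$ and the Gaussian decay of $F_f$ for $\tilde\psi$. Letting $A\to\infty$ gives
\begin{equation}\label{main}
\limsup_{n\to\infty}\ b_n\int_0^1|\psi(t;f)-\tilde\psi(t)|^\nu\,dt\lesssim R^{-1/4}.
\end{equation}

Take $f=0$. The case $\nu=1$ proves (ii). For $\nu=2$, Parseval's identity and the Cauchy--Schwarz inequality give
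\[
\limsup_n\sum_{|x_k|\le A}|\varepsilon_{n,R}(k)|\lesssim A^{1/2}R^{-1/8}.
\]
The sum over the remaining $k$ has upper limit at most $2\int_{|x|>A}\phi$. This uses the central limit theorem and the fact that $\rho_{n,R}$ is nonnegative and $M$-periodic with mean one. Letting $R\to\infty$ and then $A\to\infty$ proves (i).

For (iii), it suffices by (ii) to show that $\Psi(a/q)\to0$ for every reduced fraction with $q\ge2$, since then $\rho_{n,R}\to1$ uniformly. Let $p$ be a prime dividing $q$. Consider $h(Z,\cdot)-h(Z',\cdot)$ modulo $p$ and modulo constants. It cannot lie almost surely in a finite-dimensional $\mathbb F_p$-space. Otherwise the $\{0,1\}$-valued row $h(Z,\cdot)$ would have only finitely many possibilities, contrary to $r=\infty$.

We may therefore carry out Step 2 of Lemma \ref{l2} over $\mathbb F_p$, for any $k$, and obtain $p\nmid\det\Xi$. Then $(a/q)\det\Xi$ has reduced denominator at least two, and $B$ is asymptotically uniform modulo that denominator. The supremum in (\ref{prod}) thus has upper limit at most $1/2$. Hence $\limsup_n\Psi(a/q)\le2^{-k}$ for every $k$. \qed

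\head{Proof of Theorem \ref{t2}}

\emph{Sufficiency.} Apply (\ref{main}) with $\nu=2$ to $f$ and to $0$, and use Parseval's identity. Eliminating $\rho_{n,R}$ between the two estimates and letting $R\to\infty$ gives
\[
b_n\sum_k\bigl|\E[e^{iG_n(f)};S_n=k]-\Lambda_f(x_k)P(S_n=k)\bigr|^2\to0 .
\]
By the Cauchy--Schwarz inequality on $\{|x_k|\le A\}$ and the tightness of $T_n$,
\begin{equation}\label{cond}
\E(e^{iG_n(f)}\mid S_n)-\Lambda_f(T_n)\to0\quad\text{in }L^1 .
\end{equation}

Let $L=\exp\{G(s)-\|s\|_2^2/2\}$, so that $\E(L\mid T)=w(T)$. The variables $e^{iG(f)}$, with $f$ bounded and centered, span a dense subspace of the $L^1$ space generated by $G$. Given $\eta>0$, choose a finite combination with $\E|L-\sum_jc_je^{iG(f_j)}|<\eta$. Joint convergence and uniform integrability give
\[
\E\Bigl|L_n-\sum_jc_je^{iG_n(f_j)}\Bigr|<\eta
\]
for large $n$. Conditioning on $S_n$ and using (\ref{cond}), we get $\limsup_n\E|\ell_n-\sum_jc_j\Lambda_{f_j}(T_n)|\le\eta$. Moreover, $\sum_jc_j\Lambda_{f_j}(T_n)-w(T_n)$ converges in law to a variable of mean modulus less than $\eta$. Since $\eta$ is arbitrary, the working ratio is exact.

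\medskip
\emph{Necessity of the nonlattice condition.} Let $L_n^\perp$ belong to a local alternative with score $s^\perp$. On $\{|T_n|\le A\}$ we have $L_n-w(T_n)L_n^\perp\to0$ in $L^1$. Exactness for $s$ therefore implies that $\E(L_n^\perp\mid S_n)\to1$ in probability, and hence in $L^1$.

Suppose that $g(Z)\in g_0+\delta\Z$ with $\delta>0$. Since
\[
(S_n-\E S_n)/(n-1)=\sum_ig(Z_i)+W_n,
\]
the variable $e(W_n/\delta)$ is a function of $S_n$. Exactness thus forces $\E[e(W_n/\delta)(L_n^\perp-1)]\to0$. Pass to the limit and take moduli in (\ref{gauss}), with $u=2\pi/\delta$. The result is
\[
\sum_j\langle s^\perp,\chi_j\rangle^2\frac{u^2\lambda_j^2}{1+u^2\lambda_j^2}=0,
\]
that is, $\mathcal Hs^\perp=0$. This proves the last assertion of the theorem.

If $\mathcal Hs^\perp=0$ for every $s$, then $h_2(z,z')$ is a multiple of $g(z)g(z')$. The rows of $h$ then lie on a line, so $d_0=1$ and hence $d=2$. It remains to disprove exactness in two cases:
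\begin{enumerate}
\item[(a)] $d_0=1$ and $d=2$;
\item[(b)] $g$ is nonlattice and $d\in\{2,3\}$.
\end{enumerate}

\emph{Collisions in low dimension.} Choose a basis $\mathbf b_1,\dots,\mathbf b_{m-1}$ of the lattice $\mathcal V\cap\Z^m$ such that the vectors with index above $d_0$ span $\mathcal V_2$ and those with index above $d$ span $\mathcal V_3$. Let $U\in\Z^d$ consist of the first $d$ coordinates of $N-n\mathbf e_1$ in this basis. It is a sum of independent identically distributed vectors with nonsingular covariance. By (\ref{quad}),
\begin{equation}\label{diff}
2(S_n-S_n')=\sum_{l\le d}(U_l-U_l')y_l,\qquad y_l=y(\mathbf b_l).
\end{equation}
In particular $S_n$ is a function of $U$. If $d>d_0$, then $y_d$ is a nonzero constant.

Let $\mathbf p$ be the vector of type probabilities, and let $\gamma=(\mathbf b_l\cdot H\mathbf p)_{l\le d_0}$. The coordinates of $\gamma$ generate the same subgroup of $\R$ as the differences of the values of $g$. Hence $\gamma\ne0$. In case (b), $d_0\ge2$, and after reordering we may assume that $\gamma_1\neq0$ and that $\alpha=\gamma_2/\gamma_1$ is irrational.

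Fix $A$ so that the event $\mathcal E=\{|N-n\mathbf p|\le A\sqrt n\}$ has probability at least $0.9$. We claim that
\begin{equation}\label{coll}
P(S_n=S_n',\,\mathcal E,\,\mathcal E')\lesssim n^{-d/2}\quad\text{for infinitely many }n .
\end{equation}

In case (a), on $\mathcal E\cap\mathcal E'$ we have $|y_1|\ge cn$ and $|U-U'|\lesssim\sqrt n$, while $y_2$ is a nonzero constant. So (\ref{diff}) vanishes only if $U=U'$, an event of probability $O(1/n)$.

In case (b), let $q$ be a large denominator of a continued-fraction convergent of $\alpha$. Put $J=q^2$, and let $n$ range over $[J^2,J^2+J]$. We count the triples $(n,N,N')$ that contribute to (\ref{coll}), using four observations.
\begin{itemize}
\item Each value of $(N,N')$ has probability $\lesssim J^{-2(m-1)}$.
\item The vector $N+N'$ determines $n$ and lies within $O(J)$ of $2J^2\mathbf p$.
\item The vector $\bar y=(y_l)_{l\le d_0}$ is an affine function of $N+N'$ of rank $d_0$. It lies within $O(J)$ of $2J^2\gamma$, and each of its values arises from $O(J^{m-d_0})$ values of $N+N'$.
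\item Each value $v$ of $U-U'$ satisfies $|v|\lesssim J$ and arises from $O(J^{m-1-d})$ values of $N-N'$.
\end{itemize}
Let $\mathcal N$ be the number of pairs $(v,\bar y)$ in these ranges with $\sum_{l\le d}v_ly_l=0$. The sum over $n$ of the left side of (\ref{coll}) is then $\lesssim J^{1-d-d_0}\mathcal N$. So it suffices to prove that $\mathcal N\lesssim J^{d_0}$.

Let $u=(v_l)_{l\le d_0}$. In a solution, $(u,\bar y)$ determines $v$, and $|u\cdot\bar y|\lesssim J$. The case $u=0$ contributes $O(J^{d_0})$. In every other solution,
\begin{equation}\label{slab}
0<|u|\lesssim J,\qquad|u\cdot\gamma|\lesssim|u|/J .
\end{equation}
If $d_0=2$, each such $u$ admits $O(J^2/|u|)$ values of $\bar y$.

If $d_0=3$, the equation is $u\cdot\bar y=0$. We may take $u$ primitive, at the cost of a factor $O(J/|u|)$ for its multiples. Let $u_l$ be a coordinate of largest modulus. The two coordinates of $\bar y$ other than $y_l$ determine $y_l$, and they satisfy a congruence modulo $u_l$ of density $1/|u_l|$. This leaves $O(J^2/|u|)$ values of $\bar y$.

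In both cases, therefore,
\[
\mathcal N\lesssim J^{d_0}\Bigl(1+\sum_{u\text{ satisfying }(\ref{slab})}|u|^{1-d_0}\Bigr).
\]
Count the vectors in (\ref{slab}) with $|u|\le V$, where $V\lesssim J$. The other coordinates leave $O(1)$ choices for $u_1$. Once $u_3$, if present, is fixed, $\alpha u_2$ is confined modulo one to an arc of length $O(V/J)$. Any $q$ consecutive multiples of $\alpha$ are $1/(2q)$-separated modulo one. So the number of choices for $u_2$ is
\[
\lesssim(1+V/q)(1+qV/J)\lesssim1+V^2/J .
\]
The sum over $u$ is thus $\lesssim\sum_V(1/V+V/J)=O(1)$, with $V$ running over the powers of two up to $CJ$. This proves (\ref{coll}).

\medskip
\emph{Failure of exactness.} Let $\mathsf p(k)=P(S_n=k)$ and $\mathsf p_{\mathcal E}(k)=P(S_n=k,\mathcal E)$. Let $\mathsf p_U$ be the mass function of $U$. Take $n$ as in (\ref{coll}). For suitable $c$ and $C$, the following events have probabilities at most $0.1$, $0.2$, $0.1$ and $0.1$:
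\[
\mathcal E^c,\qquad\{\mathsf p(S_n)>2\mathsf p_{\mathcal E}(S_n)\},\qquad
\mathcal E\cap\{\mathsf p_{\mathcal E}(S_n)>Cn^{-d/2}\},\qquad
\mathcal E\cap\{\mathsf p_U(U)<cn^{-d/2}\}.
\]
The second has probability at most $2P(\mathcal E^c)$. The third is controlled by (\ref{coll}) and Markov's inequality. For the fourth, note that $U$ takes $O(n^{d/2})$ values on $\mathcal E$. Thus, with probability at least $1/2$, the conditional law of $U$ given $S_n$ has an atom of mass at least $c/(2C)$.

Since $d\ge2$, there is a bounded centered $f\perp g$ with $\|f\|_2=1$ such that $G_n(f)$ is an affine function of $U$. Exactness for the alternatives $dP_n\propto e^{uf/\sqrt n}dP$ would give
\[
\E(e^{uG_n(f)}\mid S_n)\to e^{u^2/2}\quad\text{in probability, for every real }u.
\]
The conditional law of $G_n(f)$ would then converge weakly, in probability, to $N(0,1)$. Its largest atom would tend to zero in probability, which is a contradiction. \qed

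\head{Proof of Theorem \ref{t3}}

We repeat the derivation of (\ref{main}) for $\nu=2$, now with $b_n=n-1$, $T_n=W_n$, $T=W$ and $x_k=(k-\E S_n)/b_n$. The density $p_0$ replaces $\phi$, and the arcs of $\mathfrak M$ have radius $A/n$ with $A\ge R$. Three points need checking.

First, the set $\{Q(t)\le Q\}$ has measure $\lesssim Q^2/n$. Lemma \ref{l2} with $k=3$ gives $n\int_{Q(t)>R}\Psi\lesssim1/R$. Also $\{Q(t)\le R\}\subset\mathfrak M$. This replaces Lemma \ref{l4}.

Second, (\ref{gauss}) gives $|F_f(u)|\lesssim(1+|u|)^{-3/2}$. The same bound holds for the Fourier transform of $p_s$. Hence $\tilde\psi$ is well defined, and $\limsup_n n\int_{t\notin\mathfrak M}|\tilde\psi|^2\to0$ as $A\to\infty$. Moreover $p_0$, $p_0\Lambda_f$ and $p_s$ are continuous. So $\Lambda_f$ and $w=p_s/p_0$ are continuous on the open set $\{p_0>0\}$, which has full probability.

Third, the $\chi_j$ are bounded because $h$ is. By Lemma \ref{l5}, the tight and bounded complex measures
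\[
\E\bigl[e(aS_n/M)-\psi(a/M;0);\ (G_n(f),G_n(\chi_1),\dots,G_n(\chi_J))\in dx\bigr]
\]
have Fourier transforms tending to zero. They therefore tend weakly to zero. The approximation of $W_n$ stated at the start of the Appendix now gives $\psi(t;f)-\tilde\psi(t)\to0$ at $t=a/M+u/(2\pi b_n)$.

Thus (\ref{main}) holds, and the sufficiency proof of Theorem \ref{t2} applies unchanged. \qed

\head{Proof of Corollary \ref{c1}}

(i) We may take the margins uniform, with copula $\mathcal C$. For the concordance indicator,
\[
\theta+g(x,y)=2\mathcal C(x,y)-x-y+1 .
\]
Suppose that $g(Z)$ has finite support. Then $g$ is constant on a set $B$ of positive Lebesgue measure on which the absolutely continuous component has positive density. By Lebesgue's density theorem, $B$ fills more than $99\%$ of some square. Divide that square into nine equal squares.

A uniformly chosen axis-parallel rectangle with its vertices in the four corner squares has all four vertices in $B$ with positive probability. The mixed difference of $g$ over such a rectangle is zero. But this difference is twice the probability of the rectangle, which is positive because the rectangle contains the central square. This contradiction shows that $g(Z)$ has infinite support. Now apply (\ref{infinite}) and Theorems \ref{t1} and \ref{t2}.

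(ii) Here $g(x,y)=g_X(x)g_Y(y)$ and $\sigma>0$. A level set of $g_X$ with positive probability is a single atom of $X$, and similarly for $Y$. So if either variable has infinite support, then $g(Z)$ does too, and (\ref{infinite}) gives exactness. Neither exceptional case occurs in this situation.

Now suppose that the supports have sizes $a$ and $b$. Then $H=A_a\otimes A_b$, where $A_a=(\sgn(i-j))_{i,j\le a}$, and $H_\circ=0$. Hence $d=\dim H\mathcal V$. The matrices $A_2,A_3,A_4$ have ranks $2,2,4$.
\begin{itemize}
\item If $\max(a,b)\ge4$, then $H$ has rank at least $8$, so $d\ge7$.
\item If $\max(a,b)=3$, the relation $A_3(1,-1,1)^\top=0$ gives a null vector of $H$ outside $\mathcal V$. So $d=\operatorname{rank}H=4$.
\item If $a=b=2$, then $H$ is invertible and $d=3$.
\end{itemize}

If $g$ is lattice with span $\delta$, then for distinct atoms $x,x'$ we have $\{g_X(x)-g_X(x')\}g_Y(Y)\in\delta\Z$. So $g_Y(Y)$ lies in a discrete subgroup, and by symmetry so does $g_X(X)$. The converse is immediate. Theorem \ref{t2} completes the proof. \qed

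\head{Proof of Theorem \ref{t4}}

Let $g$, $\sigma$ and $T_n$ refer to $K_n$ under $P_{\tau_*}$, and let $s$ be the score of the family at $\tau_*$. Differentiating $\theta=(1+\tau)/2$ gives $2\langle s,g\rangle=1/2$. The alternative $P_{\tau_*+u/\sqrt n}$ has score $us$, and hence $\mu=u/(4\sigma)$. Denote its true likelihood ratio by $\ell_{n,u}$. At $k=K_n$,
\begin{equation}\label{int}
\frac{\sqrt n\int P_\tau(K_n=k)\pi(\tau)\,d\tau}{P_{\tau_*}(K_n=k)}=\int\ell_{n,u}\,\pi(\tau_*+u/\sqrt n)\,du .
\end{equation}

Work on the event $\{|T_n|\le A\}$. For fixed $u$, Corollary \ref{c1} and uniform integrability show that $\ell_{n,u}-\phi(T_n-\mu)/\phi(T_n)\to0$ in $L^1$ on this event. Since $\E\ell_{n,u}\le1$, the convergence may be integrated over bounded sets of $u$.

The estimator $\hat\tau$ is unbiased, with variance $O(1/n)$ uniformly over all laws. For $|u|$ large in terms of $A$, Chebyshev's inequality therefore gives
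\[
\E[\ell_{n,u};|T_n|\le A]\le P_{\tau_*+u/\sqrt n}(|T_n|\le A)\lesssim u^{-2}.
\]
This controls the tails of the integral. As $T_n$ is tight, (\ref{int}) equals $4\sigma\pi(\tau_*)/\phi(T_n)+o_P(1)$. By (\ref{llt}), the denominator on its left side is $(1+o_P(1))\phi(T_n)/(\sigma n^{3/2})$. This proves (\ref{marg}). Part (i) follows because $P_0(K_n=k)=I_n(k)/n!$ and $\pi(\hat\tau)\to\pi(\tau_*)$.

Since $T^*=\frac32\sqrt n\,\hat\tau\{1+O(1/n)\}$, a change of variable in (\ref{work}) gives
\[
\BF_{01}^{\rm work}=(1+o_P(1))\frac{3\sqrt n\,\phi(T^*)}{2\pi(\tau_*)} .
\]
If $\tau_*=0$, then $\sigma=1/6$ and $T^*-T_n\to0$ in probability. By (\ref{llt}), $\BF_{01}^*$ has the same asymptotic expression. This proves (ii).

If $\tau_*\ne0$, then $n^{-1}\log\BF_{01}^{\rm work}\to-9\tau_*^2/8$ in probability. On the other hand, the generating function of $I_n$ gives
\[
\E_0e^{\beta S_n/n}=\prod_{j\le n}\frac{\sinh(\beta j/n)}{j\sinh(\beta/n)}\le\prod_{j\le n}\frac{\sinh(\beta j/n)}{\beta j/n}.
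\]
Use $P_0(S_n=k)\le e^{-\beta k/n}\E_0e^{\beta S_n/n}$ at the observed value of $S_n$, with $\beta=9\tau_*/2$. This yields
\[
n^{-1}\log\BF_{01}^*\le-\frac{9\tau_*^2}4+\int_0^1\log\frac{\sinh\beta x}{\beta x}\,dx+o_P(1).
\]
Because $\log(\sinh y/y)<y^2/6$ for $y\ne0$, the integral is strictly less than $\beta^2/18=9\tau_*^2/8$. Together with (i), this proves (iii). \qed

\end{document}
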